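# Norm Preservation Forces Opposite-Phase Filters in ReLU Layers

Claude

*Autonomous unpublished manuscript*

## Abstract

*Scope:* this report treats convolution+relu layers without bias or pooling, and norm preservation on the whole input space.

Trained relu filters often come in nearly opposite pairs. Shang's study of norm preservation met this phenomenon as an exception to its incoherence assumption. We ask whether norm preservation itself forces the pairs, and find the width at which it stops doing so. If $K$ filters in $\mathbb R^D$ preserve all squared norms within $1\pm\varepsilon$, and $K\le D\varepsilon^{-2+\alpha}$ for a fixed $\alpha>0$, then all but a vanishing fraction of the filter energy lies in nearly opposite pairs as $\varepsilon\to0$. The rate does not depend on $D$. The exponent 2 is optimal, since incoherent random filters preserve norms at width $D\varepsilon^{-2}$, up to a logarithm. For mean-square distortion we also determine the exponent relating distortion to the angular error of the pairs.

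## 1 Introduction

There are two standard ways to make a relu layer preserve norms. One uses an orthonormal basis together with its negative, as in the concatenated relu (crelu) [2]. This takes $2D$ filters and is exact. The other draws filters at random. This takes about $D/\varepsilon^2$ filters for distortion $\varepsilon$, and produces no pairs.

Shang [1] proves norm bounds for incoherent filters on a restricted set of inputs, and reports that trained filters are not incoherent enough, suspecting opposite pairs as one cause. This suggests a converse question: *can a carefully designed layer preserve norms with far fewer filters than a random one, without pairing them?* We show that it cannot. In this report,

1. We prove that every layer with distortion $\varepsilon$ and width at most $D\varepsilon^{-2+\alpha}$ is nearly paired. For $D\ge C\log(1/\varepsilon)$, the least width of an unpaired layer is therefore $D\varepsilon^{-2+o(1)}$.
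2. We prove that a layer whose filters cannot be paired within distance $\delta$ has root-mean-square distortion at least $\delta^{5/2}/\sqrt K$, up to a logarithm. Both exponents are attained.

### 1.1 Related Work

Pairing was documented by Shang et al. [2] and is built into the initialization of Balduzzi et al. [3]. Norm preservation by wide random layers is studied in [4]. These works give observations and sufficient conditions. The bi-Lipschitz constants of a relu layer [6, 7] concern distances rather than norms.

The closest necessary condition known to us is due to Puthawala et al. [5]: an injective relu layer of the minimal width $2D$ consists of opposite pairs. It is also elementary that *exact* norm preservation forces pairing at any width, because the jumps of the Hessian of the squared output norm must cancel across each hyperplane. Quantitative identifiability results such as [8] assume separated neurons and an error polynomially small in both dimension and width. We know of no earlier result that forces pairing at a distortion independent of the dimension.

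## 2 Mathematical analysis

Expanding the distortion in orthogonal polynomials, as in lower bounds for zonotopes [9], detects unpaired filters only up to width about $\varepsilon^{-2}$. The main work is to gain the remaining factor $D$. For this we show that a uniformly small sum of ridge functions has much smaller variance than its supremum suggests, once its influential directions are damped.

That statement resembles the Aaronson–Ambainis conjecture, recently proved by Turturean [10]. Our filters single out no coordinate system, and we do not use that theorem. We do borrow from its literature the idea of fractional certificates obtained from Markov's inequality and duality [11, 12]. Our induction on derivatives is modelled on [13, 14], and the use of low-dimensional conditionings on [15].

Section 2.1 sets up the problem, Section 2.2 states the bounds, and Section 2.3 shows that they are sharp. All proofs are in Appendix B.

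### 2.1 Problem Setup and Supporting Tools

**Problem Setup.** Let $w_1,\dots,w_K\in\mathbb R^D$ be nonzero, and let $f_{\rm cnn}(x)=(\max\{\langle w_i,x\rangle,0\})_{i\le K}$. This is the case $n=1$ of [1], the one used in its experiments, with arbitrary filter norms allowed. Our **main assumption** is

$$\text{(N)}\qquad (1-\varepsilon)|x|^2\le |f_{\rm cnn}(x)|^2\le(1+\varepsilon)|x|^2\quad\text{for all }x\in\mathbb R^D .$$

Put $a_i=|w_i|^2$, $u_i=w_i/|w_i|$ and $\nu_i=a_i/\sum_ja_j$. Let $\nu$ be the probability measure that places mass $\nu_i$ at $u_i$. For $0<\delta\le1$, the *unpaired fraction* is

$$\eta_\delta=\min\ \mathbb P(|U+U'|>\delta),$$

where the minimum is over couplings of $U\sim\nu$ and $U'\sim\nu$. Thus a filter may share its energy among several partners. This freedom is necessary, because replacing $w$ by two copies of $w/\sqrt2$ changes no output norm. A crelu layer has $\eta_\delta=0$. A layer with coherence $\max_{i\ne j}|\langle u_i,u_j\rangle|\le\mu$ has $\eta_\delta=1$ whenever $\delta^2<2-2\mu$.

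**A Test for Pairing.** For $t>0$ and $|y|\le1$, define

$$\Phi_t(y)=e^{-t/2}\bigoplus_{m\ge0}\sqrt{t^m/m!}\;y^{\otimes(m+1)},\qquad \langle\Phi_t(y),\Phi_t(y')\rangle=\langle y,y'\rangle e^{t(\langle y,y'\rangle-1)} .$$

For a finite measure $\omega$ on the unit ball, define the operator

$$\Delta_t(\omega)=\int\big[\Phi_t(y)\otimes\Phi_t(y)-\Phi_t(-y)\otimes\Phi_t(-y)\big]\,d\omega(y).$$

We write $\|\cdot\|$ for the Hilbert–Schmidt norm and $\|\cdot\|_{\rm tr}$ for the trace norm. If $\omega$ has at most $K$ atoms, then $\Delta_t(\omega)$ has rank at most $2K$. Expanding the kernel gives

$$\|\Delta_t(\omega)\|_{\rm tr}^2\le2K\|\Delta_t(\omega)\|^2=8K\sum_{m\text{ odd}}e^{-2t}\frac{(2t)^m}{m!}\Big\|\int y^{\otimes(m+2)}d\omega\Big\|^2. \tag{1}$$

A similar use of rank for squared kernels appears in [17].

LEMMA 2.1. *Let $\beta$ be the largest eigenvalue of $\int uu^Td\nu$. For every $T>0$,*

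$$\eta_\delta\le\frac{4\log(2K\beta)}{T\delta^2}+\frac1T\int_T^{2T}\|\Delta_t(\nu)\|_{\rm tr}\,dt .$$

Under (N), $\beta$ is of order $1/D$, so the logarithm depends only on $K/D$.

### 2.2 Norm Bounds

**Worst-Case Distortion.** Throughout, $g$ is a standard Gaussian vector in $\mathbb R^D$. The following inequality supplies the factor $D$. Its hypothesis on $|f|$ alone would only give a variance of order $\lambda^2\varepsilon^2D^2$.

THEOREM 2.1. *Let $0<\alpha<1$, $0<\varepsilon<1/2$ and $\lambda\ge\max\{2,\log(1/\varepsilon)\}$. Let $u_1,\dots,u_K$ be unit vectors with $K\le D/\varepsilon^2$, and let $a_i>0$ satisfy $\sum a_iu_iu_i^T\preceq4I$. Let $\rho:\mathbb R\to\mathbb R$ be the Fourier transform of a complex measure on $[-\lambda,\lambda]$ of total variation at most 1. Suppose that $f(x)=\sum a_i\rho(\langle u_i,x\rangle)$ satisfies*

$$|f(x)|\le\lambda\varepsilon(D+|x|^2)\quad\text{for all }x .$$

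*Then there is a symmetric matrix $0\prec S\preceq I$ such that*

$$\operatorname{tr}(I-S^2)\le D/\lambda,\qquad \operatorname{Var}f(Sg)\le C\lambda^C\varepsilon^{2-\alpha}D,$$

*where $C$ depends only on $\alpha$.*

Together with Lemma 2.1, this yields **the main theorem**.

THEOREM 2.2. *For every $0<\alpha<1$ there are $c,C>0$, depending only on $\alpha$, with the following property. If a layer satisfies (N) with $0<\varepsilon<1$ and $K\le D\varepsilon^{-2+\alpha}$, then*

$$\eta_\delta\le C\varepsilon^c/\delta^2\qquad\text{for all }0<\delta\le1 .$$

**Mean-Square Distortion.** Let $\varepsilon_2^2$ be the average of $(|f_{\rm cnn}(x)|^2-1)^2$ over the unit sphere.

THEOREM 2.3. *There is an absolute constant $c>0$ such that every layer satisfies*

$$\varepsilon_2\ge\frac{c\,\eta_\delta^{9/4}\,\delta^{5/2}}{\sqrt K\,\log^{5/4}(3K)}\qquad\text{for all }0<\delta\le1 .$$

**Significance.** Taking $\delta=\varepsilon^{c/3}$ in Theorem 2.2, all but $O(\varepsilon^{c/3})$ of the energy is paired within distance $\varepsilon^{c/3}$. In this range of widths, accurate norm preservation on the whole space is thus incompatible with *every* fixed coherence bound $\mu<1$.

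The independence of $D$ matters for convolution. Consider a circular convolution with $K_0$ filters, $C_0$ input channels and stride $s$, and let the $w_i$ be all the shifts of the filters. Then $K/D=K_0/(sC_0)$. Theorem 2.2 pairs the shifts whenever this ratio is at most $\varepsilon^{-2+\alpha}$, with a bound that does not depend on the signal length.

### 2.3 Verification of Sharpness

PROPOSITION 2.1. *There is an absolute constant $C$ for which the following layers exist.*

*(a) For $0<\varepsilon\le1/2$ and $D\ge C\log(1/\varepsilon)$: a layer satisfying (N), with $K\le CD\varepsilon^{-2}\log(1/\varepsilon)$ and coherence at most $1/4$.*

*(b) For $D\ge C\log(3K)$: a layer of width $K$ with $\varepsilon_2\le C/\sqrt K$ and coherence at most $1/4$.*

*(c) For $D=2$ and odd $K\ge3$: a layer with $\eta_{1/K}=1$ and $\varepsilon_2\le CK^{-3}$.*

Fix $\delta,\eta\in(0,1]$. By (a) and Theorem 2.2, the least width of a layer satisfying (N) and $\eta_\delta\ge\eta$ is

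$$D\,\varepsilon^{-2+o(1)}\qquad(\varepsilon\to0),$$

uniformly over $D\ge C\log(1/\varepsilon)$. Part (b) attains the factor $K^{-1/2}$ in Theorem 2.3. Part (c) attains $\delta^{5/2}K^{-1/2}$ with $\delta=1/K$.

## 3 Summary

A relu layer that preserves norms with polynomially fewer filters, in $1/\varepsilon$, than a random layer must approximately have the crelu pairing. We leave open the exact size of the $\varepsilon^{o(1)}$ factor and the effect of biases and max-pooling. We make no claim that trained networks satisfy (N).

## References

[1] W. Shang. A preliminary study of the norm preservation properties of CNN. Technical report.

[2] W. Shang, K. Sohn, D. Almeida, and H. Lee. Understanding and improving convolutional neural networks via concatenated rectified linear units. *ICML*, 2016.

[3] D. Balduzzi et al. The shattered gradients problem: If resnets are the answer, then what is the question? *ICML*, 2017.

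[4] D. Arpit and Y. Bengio. The benefits of over-parameterization at initialization in deep ReLU networks. arXiv:1901.03611.

[5] M. Puthawala, K. Kothari, M. Lassas, I. Dokmanić, and M. de Hoop. Globally injective ReLU networks. arXiv:2006.08464.

[6] D. Freeman and D. Haider. Optimal lower Lipschitz bounds for ReLU layers, saturation, and phase retrieval. arXiv:2502.09898.

[7] Y. Xia and H. Zhou. The optimal condition number for ReLU function. arXiv:2504.12194.

[8] K. Xu, H. Bastani, and O. Bastani. Robust generalization of quadratic neural networks via function identification. arXiv:2109.10935.

[9] J. Bourgain, J. Lindenstrauss, and V. Milman. Approximation of zonoids by zonotopes. *Acta Math.*, 1989.

[10] D. Turturean. A proof of the Aaronson–Ambainis conjecture. arXiv:2611.09773.

[11] S. Lovett and J. Zhang. Fractional certificates for bounded functions. *ITCS*, 2023.

[12] A. Agarwal and S. Ben-David. Oracle separations for the quantum-classical polynomial hierarchy. *ITCS*, 2026.

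[13] J. H. Kim and V. Vu. Concentration of multivariate polynomials and its applications. *Combinatorica*, 2000.

[14] R. Adamczak and P. Wolff. Concentration inequalities for non-Lipschitz functions with bounded derivatives of higher order. *Probab. Theory Related Fields*, 2015.

[15] P. Keevash, N. Lifshitz, E. Long, and D. Minzer. Hypercontractivity for global functions and sharp thresholds. *J. Amer. Math. Soc.*, 2024.

[16] P. Hausladen and W. Wootters. A "pretty good" measurement for distinguishing quantum states. *J. Modern Optics*, 1994.

[17] J. Vybíral. A variant of Schur's product theorem and its applications. *Adv. Math.*, 2020.

[18] G. Pisier. Probabilistic methods in the geometry of Banach spaces. *Lecture Notes in Math.* 1206, 1986.

[19] S. Janson. *Gaussian Hilbert Spaces*. 1997.

# Appendix

## A Mathematical Tools

We write $\|\cdot\|_p$ for the Gaussian $L^p$ norm and $P_V$ for orthogonal projection onto $V$. We use the following standard facts [18, 19].

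- **(G1)** The Hermite component $F_m$ of degree $m$ satisfies $\|F_m\|_2^2=\|\mathbb E\nabla^mF(g)\|^2/m!$. For nonsmooth $F$, the tensor means the $m$th derivative of $x\mapsto\mathbb EF(x+g)$ at $0$. For smooth $F$ with bounded derivatives, $\mathbb E\|\nabla^nF\|^2\le\sum_m m^n\|F_m\|_2^2$ and $\operatorname{Var}F\le\mathbb E|\nabla F|^2$.
- **(G2)** $\|F\|_4^2\le\sum_m3^m\|F_m\|_2^2$, also for $F$ with values in a Euclidean space. With Hölder's inequality, this gives $\|H\|\le C^n\,\mathbb E|H(g_1,\dots,g_n)|$ for an $n$-tensor $H$ and independent Gaussians $g_j$.
- **(G3)** For Lipschitz $F$, a subspace $V$ and $p\ge2$, we have $\|F-\mathbb E[F\mid P_Vg]\|_p\le C\sqrt p\,\big\||P_{V^\perp}\nabla F|\big\|_p$.

We also use Markov's inequality: a polynomial $P$ of degree $m$ satisfies $\max|P'|\le(2m^2/L)\max|P|$ on an interval of length $L$.

LEMMA A.1. *If $|v_i|\le1$ and $\sum a_iv_iv_i^T\preceq4I$, then $\|\sum a_ib_iv_i^{\otimes n}\|^2\le4\sum a_ib_i^2$ for all real $b_i$ and all $n\ge1$.*

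*Proof.* For an $n$-tensor $H$, we have $\sum a_i\langle H,v_i^{\otimes n}\rangle^2\le\sum a_i\|H(v_i,\cdot)\|^2\le4\|H\|^2$. The claim follows by duality. ∎

DEFINITION A.1. *For $\lambda\ge1$, let $\mathcal B_\lambda$ be the class of real functions $F(x)=\int e^{\mathrm i\langle w,x\rangle}d\sigma(w)$, where $\sigma$ is a finite complex measure on $\{|w|\le\lambda\}$. Put*

$$\|F\|_A=|\sigma|(\mathbb R^D),\qquad [F]=\sup_x\frac{|F(x)|}{D+|x|^2},\qquad R_xF(z)=F(x+z)-F(x)-\partial_zF(x).$$

LEMMA A.2. *For $F\in\mathcal B_\lambda$, $T\ge1$ and all $x,v$,*

$$|\partial_vF(x)|\le CT[F](D+|x|^2+|v|^2)+\int_{|\langle w,v\rangle|>T}|\langle w,v\rangle|\,d|\sigma| .$$

*Proof.* Fix a smooth, even, compactly supported $\chi:\mathbb R\to[0,1]$ equal to 1 on $[-1,1]$. Let $\varkappa$ be the Schwartz function with $\int\varkappa(s)e^{\mathrm i\xi s}ds=\mathrm i\xi\chi(\xi)$. Then

$$T\int\varkappa(s)F(x+sv/T)\,ds=\int\mathrm i\langle w,v\rangle\,\chi(\langle w,v\rangle/T)\,e^{\mathrm i\langle w,x\rangle}d\sigma. \tag{S1}$$

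The left side is bounded by the first term of the claim. The right side differs from $\partial_vF(x)$ by at most the second. ∎

If $|v|\le1$ and $T=\lambda$, the left side of (S1) equals $\partial_vF(x)$ exactly. The same is true for affine $F$, because $\int\varkappa=0$ and $\int s\varkappa(s)\,ds=1$.

LEMMA A.3. *Let $F\in\mathcal B_\lambda$, and let finitely many $t_a\ge0$ and $z_a\in\mathbb R^D$ satisfy $\sum t_az_az_a^T\preceq I$. For every integer $m\ge1$,*

$$\sum_at_a|R_xF(z_a)|\le4m^2\lambda^2\big([F](2D+|x|^2)+2^{-m}\|F\|_A\big).$$

*Proof.* At the cost of a factor 2, assume that all $R_xF(z_a)$ have the same sign. Let $Y_s=\sum_a(N_a-st_a)z_a$, where the $N_a$ are independent Poisson variables of means $st_a$. Then $\mathbb EY_s=0$ and $\mathbb E|Y_s|^2\le sD$. We have

$$\Psi(s):=\mathbb EF(x+Y_s)=\int e^{\mathrm i\langle w,x\rangle+s\,b(w)}d\sigma,\qquad b(w)=\sum_at_a\big(e^{\mathrm i\langle w,z_a\rangle}-1-\mathrm i\langle w,z_a\rangle\big).$$

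Here $|b(w)|\le\lambda^2/2$, and $\Psi'(0)=\sum t_aR_xF(z_a)$. On $[0,\lambda^{-2}]$ we have $|\Psi|\le[F](2D+|x|^2)$, and $\Psi$ is within $2^{-m}\|F\|_A$ of its Taylor polynomial of degree $m$ at $0$. Apply Markov's inequality to that polynomial. ∎

## B Proofs of the Theoretical Results

### B.1 Proof of Lemma 2.1

Let $\nu^-$ be the reflection of $\nu$. Let $x_a$ be the distinct atoms of $(\nu+\nu^-)/2$, with masses $m_a$. There are at most $2K$ of them. The Gram matrix of the vectors $\sqrt{m_a}\,\Phi_t(x_a)$ is

$$(G_t)_{ab}=\sqrt{m_am_b}\,\langle x_a,x_b\rangle\,e^{-t|x_a-x_b|^2/2}.$$

It has trace 1, and $G_0\preceq\beta I$. By the Schur product theorem, $0\prec G_t\preceq\beta I$ for $t>0$. Hence the entropy $H(t)=-\operatorname{tr}G_t\log G_t$ lies in $[-\log\beta,\log2K]$.

Let $X_k$ be the diagonal matrix of the $k$th coordinates of the $x_a$. Then $G_t'=-\frac12\sum_k[X_k,[X_k,G_t]]$. In an eigenbasis of $G_t$, with eigenvalues $p_r$, this gives

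$$H'(t)=\tfrac12\sum_{k,r,s}(X_k)_{rs}^2(p_r-p_s)(\log p_r-\log p_s).$$

The elementary Stroock–Varopoulos inequality $(p-q)(\log p-\log q)\ge4(\sqrt p-\sqrt q)^2$ now yields $H'(t)\ge2\mathcal E(t)$, where

$$\mathcal E(t)=\sum_k\big\|[X_k,G_t^{1/2}]\big\|^2=\sum_{a,b}|x_a-x_b|^2(G_t^{1/2})_{ab}^2 .$$

Therefore $\int_T^{2T}\mathcal E\le\frac12\log(2K\beta)$.

We next use the square-root measurement of [16]. The columns of $G_t^{1/2}$ have Gram matrix $G_t$. So the span of the $\Phi_t(x_a)$ has an orthonormal basis $(e_b)$ with $\sqrt{m_a}\langle\Phi_t(x_a),e_b\rangle=(G_t^{1/2})_{ab}$. Then $P(a,b)=\langle\Phi_t(x_a),e_b\rangle^2$ is a Markov kernel on the atoms.

Started from $(\nu+\nu^-)/2$, this kernel has mean squared displacement $\mathcal E(t)$. The probabilities of moving more than $\delta/2$, starting from $\nu$ and from $\nu^-$, therefore sum to at most $8\mathcal E(t)/\delta^2$. Also,

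$$\sum_b|(\nu P-\nu^-P)(b)|=\sum_b|\langle e_b,\Delta_t(\nu)e_b\rangle|\le\|\Delta_t(\nu)\|_{\rm tr}.$$

Gluing the two moves along a maximal coupling of $\nu P$ and $\nu^-P$ gives $\eta_\delta\le8\mathcal E(t)/\delta^2+\|\Delta_t(\nu)\|_{\rm tr}$. Average over $t\in[T,2T]$. ∎

### B.2 Proof of Theorem 2.1

In this proof, $X\lesssim Y$ means $X\le C\lambda^CY$ with $C$ depending only on $\alpha$. Set

$$k=\lceil\varepsilon^{-\alpha/8}\rceil,\quad r=1+\lceil16/\alpha\rceil,\quad\theta=\varepsilon^{\alpha/(4r)},\quad J=1+\lceil4r/\alpha\rceil,\quad N=r+J .$$

The integers $r,J,N$ depend only on $\alpha$, and

$$k^{-(r-1)/2}\le\varepsilon,\qquad\theta^{J-1}\le\varepsilon,\qquad\theta^{-r}k^2\le4\varepsilon^{-\alpha/2}. \tag{S2}$$

The terms with $a_i<\varepsilon^4$ have total weight at most $\varepsilon^2D$. Their sum is bounded by $\varepsilon^2D$, and by Lemma A.1 its squared gradient is at most $4\lambda^2\varepsilon^2D$. By (G1) we may discard these terms. From now on,

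$$[f]\lesssim\varepsilon,\qquad\|f\|_A\le4D,\qquad\sum_iu_iu_i^T\preceq4\varepsilon^{-4}I. \tag{S3}$$

**Step 1: a matrix certificate at every point.** For $F\in\mathcal B_\lambda$, Lemma A.2 with $T=2\lambda^2$ and the Gaussian tail bound give

$$\mathbb E[\partial_gF]\lesssim[F]+\varepsilon\|F\|_A/D,\qquad\mathbb E\|\partial_gF\|_A\le\lambda\|F\|_A .$$

By iteration, for $n\le N$ the function $F=\partial_{g_1}\cdots\partial_{g_n}f$ has $\mathbb E[F]\lesssim\varepsilon$ and $\mathbb E\|F\|_A\lesssim D$. Apply Lemma A.3 to it with $m=\lceil2\lambda\rceil$, take expectations, and use (G2). Whenever $t_a\ge0$ and $\sum t_az_az_a^T\preceq I$, we obtain

$$\sum_at_a\sum_{n=0}^N\|R_x(\nabla^nf)(z_a)\|\le\tfrac\kappa2(D+|x|^2),\qquad\text{with }0<\kappa\lesssim\varepsilon .$$

For finitely many nonzero $z_a$ and numbers $c_a\ge0$, semidefinite duality says

$$\min\{\operatorname{tr}B:B\succeq0,\ z_a^TBz_a\ge c_a\}=\max\Big\{\sum t_ac_a:t_a\ge0,\ \sum t_az_az_a^T\preceq I\Big\}.$$

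By compactness, there is therefore a matrix $B_x\succeq0$ such that

$$\operatorname{tr}B_x\le\tfrac\kappa2(D+|x|^2),\qquad\|R_x(\nabla^nf)(z)\|\le z^TB_xz\quad\text{for all }z\text{ and all }n\le N .$$

The admissible pairs $(x,B)$ form a closed set with compact convex sections. Choosing the element of least norm thus makes $B_x$ Borel in $x$.

The function $z\mapsto R_x(\nabla^nf)(z)$ is the sum of an affine function and one with entries in $\mathcal B_\lambda$. Applying the exact case of (S1) to it gives, for $|v|\le1$,

$$\|\partial_v\nabla^nf(x+z)-\partial_v\nabla^nf(x)\|\le C\lambda\,(z^TB_xz+v^TB_xv). \tag{S4}$$

**Step 2: damping the influential directions.** For $0\prec\Sigma\preceq I$ and $x\sim N(0,\Sigma)$, put

$$\mathsf A=\mathbb E\nabla f(x)\nabla f(x)^T,\qquad\mathsf B=\mathbb EB_x,\qquad\gamma^2=\varepsilon^2+\operatorname{tr}(\Sigma\mathsf A)/D .$$

These quantities are bounded and continuous in $\Sigma$, and $\operatorname{tr}\mathsf B\le\kappa D$. For small $b>0$, the map

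$$\Sigma\mapsto\Big(I+\frac{\mathsf A}{2\lambda\gamma^2}+\frac{\mathsf B}{2\lambda\kappa}\Big)^{-1}$$

sends $\{bI\preceq\Sigma\preceq I\}$ continuously into itself. By Brouwer's theorem it has a fixed point $\Sigma=S^2$, with $S\succ0$. At this point,

$$I=S^2+\frac{S\mathsf AS}{2\lambda\gamma^2}+\frac{S\mathsf BS}{2\lambda\kappa}.$$

Taking traces gives $\operatorname{tr}(I-S^2)\le D/\lambda$.

Put $h(x)=f(Sx)$, $v_i=Su_i$ and $B'_x=SB_{Sx}S$. Then (S3), (S4) and the hypothesis of Lemma A.1 hold for $h$, $v_i$ and $B'_x$. Moreover,

$$\mathbb E|\nabla h|^2=(\gamma^2-\varepsilon^2)D,\qquad\mathbb EB'_g\preceq2\lambda\kappa I,\qquad\|\partial_vh\|_2^2\le2\lambda\gamma^2\quad(|v|\le1). \tag{S5}$$

By (G1), it remains to prove $\gamma\lesssim\varepsilon^{1-\alpha/2}$.

**Step 3: low-dimensional conditioning.** Let $|v|\le1$ and $n\le N$. By Lemma A.1, $\|\nabla^m\partial_vh\|^2\le16\lambda^{2m+2}$ pointwise for $m\ge1$. Splitting the Hermite expansion at degree $21\lambda^2$ and using (S5), we get

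$$\mathbb E\|\nabla^n\partial_vh\|^2\le(21\lambda^2)^n\|\partial_vh\|_2^2+\sum_{m>21\lambda^2}\frac{16m^n\lambda^{2m+2}}{m!}\lesssim\gamma^2 .$$

The last step uses $\lambda^{2m}/m!\le e^{-2m}$ in the sum, and $\varepsilon\le\gamma$.

Let $\dim V\le k$ and $x\in V$. Write $x+P_{V^\perp}g=g+z$, where $z=x-P_Vg\in V$. The event $\Omega=\{|P_Vg|^2\le2k\}$ has probability at least $1/2$ and is independent of $P_{V^\perp}g$. On $\Omega$,

$$z^TB'_gz\le(2|x|^2+4k)\operatorname{tr}(P_VB'_g).$$

Hence (S4) and (S5) give

$$\mathbb E\|\nabla^n\partial_vh(x+P_{V^\perp}g)\|\le2\,\mathbb E\,1_\Omega\|\nabla^n\partial_vh(g+z)\|\lesssim\gamma+(|x|^2+k)k\varepsilon .$$

Taking the $L^p$ norm over Gaussian $x\in V$, we conclude that for $p\lesssim1$,

$$\Big\|\mathbb E\big[\|\nabla^n\partial_vh(g)\|\ \big|\ P_Vg\big]\Big\|_p\lesssim k^2\gamma. \tag{S6}$$

**Step 4: high moments of directional derivatives.** Put $p_l=3\lambda^22^l$. We claim that

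$$\|\partial_vh\|_{p_0}\lesssim\varepsilon^{-\alpha/2}\gamma\qquad(|v|\le1). \tag{S7}$$

Let $\mathcal Q_l$ consist of the functions $q=\partial_{z_0}\cdots\partial_{z_l}h$ with all $|z_t|\le1$ and

$$\sum_ia_i\prod_{t=0}^{s}\langle v_i,z_t\rangle^2\le4k^{-s}\qquad\text{for }0\le s\le l .$$

In particular, $\mathcal Q_0$ contains every $\partial_vh$ with $|v|\le1$. Define

$$\mathcal Y=\{y:|y|\le1,\ \max_i|\langle v_i,y\rangle|\le\theta\},$$

$$M_jq(x)=\sup_{y_1,\dots,y_j\in\mathcal Y}|\partial_{y_1}\cdots\partial_{y_j}q(x)|,\qquad X(j,l)=\sup_{q\in\mathcal Q_l}\|M_jq\|_{p_l},$$

where $M_0q=|q|$.

For $j\le J$ and $l\le r$, Cauchy–Schwarz and $|\rho^{(n)}|\le\lambda^n$ give two pointwise bounds. If $j\ge1$, then $M_jq\lesssim\theta^{j-1}$. If $l\ge1$, then $M_jq\lesssim k^{-(l-1)/2}$. By (S2),

$$X(J,l)\lesssim\varepsilon,\qquad X(j,r)\lesssim\varepsilon. \tag{S8}$$

Now fix $j<J$, $l<r$ and $q\in\mathcal Q_l$, and write $\beta_i=\prod_{t\le l}\langle v_i,z_t\rangle$. The matrix $\sum a_i\beta_i^2v_iv_i^T$ has trace at most $4k^{-l}$. Let $V$ be spanned by its top $\min\{k,D\}$ eigenvectors. Its eigenvalues on $V^\perp$ are then at most $4k^{-l-1}$. With $\bar v_i=P_{V^\perp}v_i$, it follows that $\partial_{\bar v_i}q\in\mathcal Q_{l+1}$ for every $i$.

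Given a unit vector $y\in V^\perp$, let $y'$ be its nearest point in $\theta^{-1}\operatorname{conv}\{\pm\bar v_i\}$, and let $y''=y-y'$. Then $|y''|\le1$. The nearest-point inequality gives

$$|\langle v_i,y''\rangle|=|\langle\bar v_i,y''\rangle|\le\theta\langle y',y''\rangle\le\theta ,$$

so $y''\in\mathcal Y$. Since $\partial_y=\partial_{y''}+\partial_{y'}$, the Lipschitz function $M_jq$ satisfies, almost everywhere,

$$|P_{V^\perp}\nabla M_jq|\le M_{j+1}q+\theta^{-1}\max_iZ_i,\qquad Z_i=M_j(\partial_{\bar v_i}q). \tag{S9}$$

We bound this maximum without a factor depending on $K$. We have $Z_i\le\|\nabla^j\partial_{\bar v_i}q\|$. So (G1), (G2), (S3) and Lemma A.1 give

$$\sum_i\|Z_i\|_4^2\le4\varepsilon^{-4}\sum_{m\ge0}\frac{3^m}{m!}\|\mathbb E\nabla^{m+j+1}q\|^2\lesssim\varepsilon^{-4}e^{3\lambda^2}.$$

Put $p=p_l$ and $Y=X(j,l+1)+\varepsilon$. By Cauchy–Schwarz,

$$\mathbb E\max_iZ_i^p\le\sum_i\|Z_i\|_4^2\|Z_i\|_{2p}^{p-2}\lesssim\varepsilon^{-6}e^{3\lambda^2}Y^p .$$

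As $p\ge3\lambda^2\ge\log(1/\varepsilon)$, taking $p$th roots gives $\|\max_iZ_i\|_p\lesssim Y$.

Finally, $M_jq\le\|\nabla^{j+l}\partial_{z_0}h\|$, so (S6) bounds the conditional expectation of $M_jq$ given $P_Vg$. Applying (G3) and (S9), we obtain

$$X(j,l)\lesssim k^2\gamma+X(j+1,l)+\theta^{-1}\big(X(j,l+1)+\varepsilon\big).$$

Backward induction from (S8), of depth at most $N$, gives $X(j,l)\lesssim\theta^{-(r-l)}k^2\gamma$. With (S2), this proves (S7).

**Step 5: differentiating along the gradient.** Let $y=\nabla h(g)/\gamma$. By (S5), $\mathbb E|y|^2\le D$. By (S7), $\|\langle v_i,y\rangle\|_{p_0}\le L$ for all $i$, where $1\le L\lesssim\varepsilon^{-\alpha/2}$.

Lemma A.2 is a pointwise inequality, so we may apply it to $h$ with $x=g$, $v=y$ and $T=e\lambda L$. The expectation of its last term is at most

$$\lambda\sum_ia_i\,\mathbb E\Big(|\langle v_i,y\rangle|\,1_{|\langle v_i,y\rangle|>eL}\Big)\le4D\lambda Le^{1-p_0}\le4D\lambda L\varepsilon .$$

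Therefore $(\gamma^2-\varepsilon^2)D/\gamma=\mathbb E\langle y,\nabla h(g)\rangle\lesssim L\varepsilon D$. Since $\gamma\ge\varepsilon$, this gives $\gamma\lesssim L\varepsilon\lesssim\varepsilon^{1-\alpha/2}$. ∎

### B.3 Proof of Theorem 2.2

Put $\ell=\log(1/\varepsilon)$ and $\tau=\varepsilon^{-2c}$, where $c=c(\alpha)<1/2$ is chosen at the end. By enlarging $C$, we may assume that $\varepsilon$ is small in terms of $\alpha$. In particular, $\tau\ge\ell$.

Let $\varphi(t)=t|t|$. Adding and subtracting (N) at $x$ and $-x$ gives

$$I\preceq\sum a_iu_iu_i^T\preceq4I,\qquad|F(x)|\le2\varepsilon|x|^2,\quad\text{where }F(x)=\sum a_i\varphi(\langle u_i,x\rangle).$$

In particular, $D\le\sum a_i\le4D$ and $\beta\le4/D$.

**Smoothing.** Let $\pi_s$ be the density of $N(0,s)$. The third derivative of $\varphi$ is four times the unit mass at $0$. By the heat equation, the function $\Psi(s)=\mathbb EF(x+\sqrt s\,g)$ therefore satisfies

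$$\Psi''(s)=\sum_ia_i\pi_s'(\langle u_i,x\rangle).$$

The right side is holomorphic in $s$ and bounded by $CD$ on the disc $|s-1|\le1/2$, uniformly in $x$. So on $[3/4,5/4]$, the Taylor polynomial of $\Psi$ at 1 of degree $m\ge2$ has error at most $CD2^{-m}$. On that interval, $|\Psi|\le2\varepsilon(|x|^2+2D)$. Take $m=\lceil2\ell\rceil$ and apply Markov's inequality twice to bound $\Psi''(1)$. With $\psi(t)=te^{-t^2/2}$, the result is

$$\Big|\sum a_i\psi(\langle u_i,x\rangle)\Big|\le C\ell^4\varepsilon(D+|x|^2).$$

For a standard normal $\xi$, we have $\psi(t)=\mathbb E\,\xi\sin(\xi t)$. Let $\rho(t)=\mathbb E\big(\xi\sin(\tau\xi t)1_{|\xi|\le\ell}\big)$. The function $\rho(t)-\psi(\tau t)$ and its derivative are uniformly at most $\varepsilon$ in absolute value. Thus Theorem 2.1 applies to $\rho$, with $\lambda=\tau^8$ and with $\alpha/2$ in place of $\alpha$. By Lemma A.1 and (G1), the truncation error has variance $O(\varepsilon^2D)$. Writing $v_i=Su_i$, we obtain

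$$\operatorname{tr}(I-S^2)\le D\tau^{-8},\qquad\operatorname{Var}\sum_ia_i\psi(\tau\langle v_i,g\rangle)\le C_1\tau^{C_1}\varepsilon^{2-\alpha/2}D, \tag{S10}$$

where $C_1$ depends on $\alpha$ but not on $c$.

**Odd moments.** Put $b_i=\tau^2/(1+\tau^2|v_i|^2)$ and $y_i=\sqrt{b_i}\,v_i$, so that $|y_i|<1$. Gaussian convolution gives

$$\mathbb E\psi(\tau\langle v_i,x+g\rangle)=\tau^{-2}b_i\,\psi(\langle y_i,x\rangle).$$

For odd $n$ we have $\psi^{(n)}(0)^2=(n!!)^2\ge n!$. Let $\omega$ place mass $\nu_ib_i$ at $y_i$. By (G1) and (S10), for every odd $n$,

$$\Big\|\int y^{\otimes n}d\omega\Big\|^2\le C_1\tau^{C_1+4}\varepsilon^{2-\alpha/2}/D .$$

By (1) and $K\le D\varepsilon^{-2+\alpha}$, it follows that for all $t>0$,

$$\|\Delta_t(\omega)\|_{\rm tr}\le C\tau^{C_1/2+2}\varepsilon^{\alpha/4}. \tag{S11}$$

**Removing the damping.** Let $e_i=|u_i-v_i|$. Then

$$\sum\nu_ie_i^2\le\frac4D\operatorname{tr}(I-S)^2\le\frac4D\operatorname{tr}(I-S^2)\le4\tau^{-8}.$$

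We have $b_i-1=b_i(1-|v_i|^2-\tau^{-2})$. Also $b_i\le4$ when $e_i\le1/2$, and $b_i\le\tau^2$ always. Hence

$$|b_i-1|\le8\tau^2e_i+4\tau^{-2},\qquad|y_i-u_i|\le|b_i-1|+e_i .$$

On the unit ball, $y\mapsto y^{\otimes(m+1)}$ is $(m+1)$-Lipschitz. So $\Phi_t$ is $(t+2)$-Lipschitz there, and it has norm at most 1. For $t\in[\tau,2\tau]$, this gives

$$\|\Delta_t(\nu)-\Delta_t(\omega)\|_{\rm tr}\le2\sum_i\nu_i\big(|b_i-1|+2(t+2)|y_i-u_i|\big)\le C/\tau .$$

Apply Lemma 2.1 with $T=\tau$, using (S11) and $\log(2K\beta)\le2\ell+3$:

$$\eta_\delta\le\frac{C\ell}{\tau\delta^2}+C\tau^{C_1/2+2}\varepsilon^{\alpha/4}.$$

With $c=\alpha/(4C_1+20)$, both terms are at most $C\varepsilon^c/\delta^2$. ∎

### B.4 Proof of Theorem 2.3

We may assume $\varepsilon_2\le1/2$ and $\eta_\delta>0$. The spherical mean of $|f_{\rm cnn}|^2$ is $\sum a_i/(2D)$, so $\sum a_i\ge D$. By homogeneity, the function $F(x)=|f_{\rm cnn}(x)|^2-|f_{\rm cnn}(-x)|^2$ satisfies $\mathbb EF(g)^2\le4D(D+2)\varepsilon_2^2$.

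For odd $n\ge3$, the $n$th derivative of $\varphi*\pi_1$ at $0$ is $\pm4(n-4)!!/\sqrt{2\pi}$, with $(-1)!!=1$. Its square is at least $c\,n!\,n^{-7/2}$. By (G1),

$$\sum_{n\ge3\text{ odd}}n^{-7/2}\Big\|\int u^{\otimes n}d\nu\Big\|^2\le C\varepsilon_2^2 .$$

For $T\ge1$ and every $m\ge0$,

$$\frac{(m+2)^{7/2}}T\int_T^{2T}e^{-2t}\frac{(2t)^m}{m!}\,dt\le CT^{5/2}.$$

For $m\le20T$ this holds because the integral over $(0,\infty)$ is $1/2$. For $m>20T$ it holds because the integrand is at most $(e/5)^m$.

Now (1), Cauchy–Schwarz and Lemma 2.1, with $\beta\le1$, give

$$\eta_\delta\le\frac{4\log(3K)}{T\delta^2}+CT^{5/4}\varepsilon_2\sqrt K .$$

Take $T=8\log(3K)/(\eta_\delta\delta^2)$ and rearrange. ∎

### B.5 Proof of Proposition 2.1

For (a) and (b), draw the $w_i$ independently from $N(0,2I/K)$. Each pair satisfies $\mathbb P(|\langle u_i,u_j\rangle|>1/4)\le2e^{-D/32}$. So the coherence is at most $1/4$ with probability at least $3/4$ once $D\ge C\log(3K)$. For a unit vector $x$, the quantity $|f_{\rm cnn}(x)|^2$ is an average of $K$ independent copies of $2\max\{\xi,0\}^2$. This variable is subexponential, with mean 1 and variance 5.

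(a) Let $\varepsilon'=\varepsilon/20$, and take an $\varepsilon'$-net of the sphere with at most $(3/\varepsilon')^D$ points. Let $K=\lceil C_0D\varepsilon^{-2}\log(1/\varepsilon)\rceil$ with $C_0$ large. By Bernstein's inequality, with probability at least $3/4$, the norm $|f_{\rm cnn}|$ lies within $1\pm\varepsilon'$ on the net.

The function $|f_{\rm cnn}|$ is subadditive and positively homogeneous. Its maximum $M$ on the sphere therefore satisfies $M\le1+\varepsilon'+\varepsilon'M$, and its minimum is at least $1-\varepsilon'-\varepsilon'M$. This proves (N). The condition on $D$ needed for coherence follows from $D\ge C\log(1/\varepsilon)$ with $C$ large.

(b) We have $\mathbb E\varepsilon_2^2=5/K$. Hence $\varepsilon_2^2\le20/K$ with probability at least $3/4$.

(c) Let the $u_i$ be the vertices of a regular $K$-gon, and let $a_i=4/K$. Since $K$ is odd, $|u_i+u_j|\ge2\sin(\pi/2K)>1/K$ for all $i,j$. Thus $\eta_{1/K}=1$.

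The function $4\max\{\cos t,0\}^2$ has mean 1. Its second derivative has bounded variation, so its Fourier coefficients are $O(|n|^{-3})$. Averaging over the polygon keeps only the frequencies divisible by $K$. Hence $|f_{\rm cnn}(x)|^2=1+O(K^{-3})$ uniformly on the unit circle. ∎
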